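\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\true}{\mathsf{t}}
\newcommand{\false}{\mathsf{f}}
\newcommand{\Srel}{S_{\mathrm{rel}}}
\newcommand{\Slist}{S_{\mathrm{list}}}
\newcommand{\Scon}{S_{\mathrm{con}}}
\newcommand{\Sdec}{S_{\mathrm{dec}}}
\newcommand{\gate}[1]{\ensuremath{\mathsf{#1}}}

\begin{document}

\title{On local versus global tractability for QCSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Martin \cite{Martin} showed that, for an idempotent algebra $\mathbb{A}$ on a finite domain, $\QCSP(\Inv(\mathbb{A}))$ can be co-NP-hard while every finite reduct of $\Inv(\mathbb{A})$ has its QCSP in NL. His example depends on writing relations succinctly, in DNF. We construct an algebra with the same gap under \emph{every} computable encoding of relations, including the plain listing of tuples. Hence, unless $\mathrm{P}=\mathrm{NP}$, local tractability does not imply global tractability for the QCSP, in contrast with the CSP. A second algebra jumps from NP to $\Pi_2^{\mathrm{P}}$-hard. When tuples are listed, both jumps are the largest possible, and the problem is solvable in quasi-polynomial time if every finite reduct has a near-unanimity polymorphism, as in Martin's example.
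\end{abstract}

\section{Introduction}

This note compares the QCSP of an infinite constraint language with the QCSPs of its finite reducts. A language is \emph{locally tractable} if the problem is in P for each finite reduct, and \emph{globally tractable} if it is in P for the whole language, the relations then being part of the input.

In \cite{Martin}, Martin proves a revised form of a conjecture of Chen \cite{Meditations}: if an idempotent algebra $\mathbb{A}$ has exponentially generated powers (EGP), then $\QCSP(\Inv(\mathbb{A}))$ is co-NP-hard with relations written in DNF. He also gives an example in which every finite reduct nevertheless has a near-unanimity polymorphism and a QCSP in NL. A further gap of this kind follows from the tractable finite languages with EGP of Zhuk and Martin \cite{ZM}; see \cite[Section 1.1]{CMMZ}.

In both cases the hard instances use relations with short formulas and exponentially many tuples. Indeed, Carvalho, Madelaine, Martin and Zhuk \cite{CMMZ} argue that the revised conjecture fails once tuples must be listed. For the CSP over $\Inv(\mathbb{A})$ with tuples listed, local and global tractability coincide, by Bulatov's theorem \cite{Bulatov}. This suggests a question that we have not found in the literature.

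\begin{question}
Is the gap between $\QCSP(\Inv(\mathbb{A}))$ and its finite reducts only an effect of succinctness? Does it close if tuples are listed, or under some still more wasteful encoding?
\end{question}

Our main result is that no computable encoding closes it.

\begin{theorem}
\label{thm:main}
There are idempotent algebras $\mathbb{A}$ and $\mathbb{A}^+$ on finite domains such that every finite reduct of $\Inv(\mathbb{A})$ or $\Inv(\mathbb{A}^+)$ is collapsible, and the following hold.
\begin{enumerate}[(i)]
\item Every finite reduct of $\Inv(\mathbb{A})$ has its QCSP in NL, but $\QCSP(\Inv(\mathbb{A}))$ is co-NP-hard under every computable encoding.
\item Every finite reduct of $\Inv(\mathbb{A}^+)$ has its QCSP in NP, but $\QCSP(\Inv(\mathbb{A}^+))$ is $\Pi_2^{\mathrm{P}}$-hard under every computable encoding.
\end{enumerate}
\end{theorem}

The algebras are polymorphism clones on large domains, and we do not claim that they are finitely generated. The nearest separation we know with explicit tables is that of Fulla, Uppman and \v{Z}ivn\'y \cite[Example 32]{FUZ} for surjective valued CSPs, where it comes from the numerical costs.

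We also show that, when tuples are listed, the two problems are complete for their classes, and no larger jump from P or from NP can occur.

\begin{theorem}
\label{thm:upper}
Let $\mathbb{B}$ be an idempotent algebra on a finite domain, and let relations be given by listing their tuples.
\begin{enumerate}[(i)]
\item If every finite reduct of $\Inv(\mathbb{B})$ has its QCSP in P, then $\QCSP(\Inv(\mathbb{B}))$ is in co-NP.
\item If every finite reduct has its QCSP in $\Pi_2^{\mathrm{P}}$, then $\QCSP(\Inv(\mathbb{B}))$ is in $\Pi_2^{\mathrm{P}}$.
\item If every finite reduct has a near-unanimity polymorphism, then $\QCSP(\Inv(\mathbb{B}))$ is solvable in quasi-polynomial time.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are short deductions from theorems of Zhuk \cite{Zhuk} and Bulatov \cite{Bulatov}. Part (iii) shows that no example built on near-unanimity, as that of \cite{Martin} is, can prove Theorem~\ref{thm:main} unless NP has quasi-polynomial algorithms.

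\section{Preliminaries}

Write $[n]=\{1,\ldots,n\}$. A \emph{language} $\Gamma$ is a set of relations on a finite domain $A$, and a \emph{finite reduct} is a finite subset of it. $\QCSP(\Gamma)$ asks whether a prenex sentence built from atoms over $\Gamma$ with $\wedge$, $\exists$ and $\forall$ is true. In $\CSP(\Gamma)$ the quantifier $\forall$ is not allowed. The \emph{constants} are the singleton unary relations.

A \emph{computable encoding} is an injective computable map from relations on $A$, given as lists of tuples, to strings. There is no bound on its running time or on the length of its output. An instance gives each of its relations by its code. Throughout, these relations are promised to lie in the language, and an algorithm need not check this. For finite languages the encoding is immaterial.

$\Pol(\Gamma)$ is the algebra of polymorphisms of $\Gamma$, and $\Inv(\mathbb{A})$ is the set of relations invariant under $\mathbb{A}$. The relations in $\Inv(\Pol(\Gamma))$ are exactly those with a primitive positive (pp) definition over $\Gamma$, equality being allowed \cite{Geiger}. Between finite languages, pp-definability gives a logspace reduction of CSPs (see \cite{BJK}; equalities are removed using \cite{Reingold}).

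An algebra is \emph{$d$-collapsible} if each of its finite powers is generated by the tuples in which all but at most $d$ entries are equal. It is \emph{collapsible} if this holds for some $d$. We use the same words for $\Gamma$ when they apply to $\Pol(\Gamma)$. The following is due to Chen \cite{ChenSICOMP} and Carvalho, Madelaine and Martin \cite{CMM}. We recall the proof because we need the dependence on $d$.

\begin{lemma}
\label{lem:collapse}
Fix $A$. From $d\geq 1$ and a QCSP instance of size $s$ whose relations form a $d$-collapsible language, one can compute in time $s^{O(d)}$ an equivalent CSP instance over the same relations and the constants. For fixed $d$, logarithmic space suffices.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_m$ be the universal variables. A \emph{collapsing} of the sentence fixes all but at most $d$ of them to one common constant. If the sentence is true, so are its collapsings.

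Conversely, suppose that all collapsings are true. Write the tuple $(i,a)\mapsto a$ of $A^{[m]\times A}$ as $f(g_1,\ldots,g_k)$, where $f$ is a polymorphism and each $g_j$ is constant outside at most $d$ coordinates. When $x_i$ is played as $a$, play $g_j(i,a)$ in the $j$th of $k$ parallel games. Each game stays within one collapsing, so the existential player wins it. She wins the original game by applying $f$ to her $k$ answers.

Finally, expand the universal quantifiers of each collapsing into conjunctions, and conjoin the results. \qed
\end{proof}

A \emph{tiling system} $T=(D,\delta_0,H,V)$ consists of a finite set $D$, an element $\delta_0\in D$ and relations $H,V\subseteq D^2$. An \emph{$n$-tiling} is a map $\theta:\{0,\ldots,n-1\}^2\to D$ with $\theta(0,0)=\delta_0$ and, wherever defined,
\[ (\theta(i,j),\theta(i+1,j))\in H, \qquad (\theta(j,i),\theta(j,i+1))\in V. \]
Call $T$ \emph{bounded} if it has no $n$-tiling for some $n$, and hence for all larger $n$. The standard simulation of Turing machines by tiles (see \cite{LP}) computes from a machine $M$, in polynomial time, a system $T_M$ with two properties. If $M$ halts on empty input, then $T_M$ is bounded. If $M$ runs for more than $n$ steps, then an $n$-tiling of $T_M$ can be found in time polynomial in $n$ and the size of $M$.

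\section{Results}

As in \cite{Martin}, hardness will come from saying that an instance of not-all-equal satisfiability has no solution. Our language can say this only with the help of a certificate, called a run, on the set $X$ of variables of the instance. A run requires a tiling of side about $\log|X|$. Each relation of the language involves at most one tiling system, and that system is bounded. So a finite reduct certifies only sets of bounded size, although in the whole language a small relation may certify an enormous set.

Our relations will only be able to check universal sentences about $X$. Such sentences cannot assert that a successor exists, so a run uses a binary counter to force a long successor chain to appear at some moment.

\paragraph{Runs.}
Let $X$ be a non-empty finite set, and call the elements of $X^2$ \emph{cells}. A \emph{configuration} consists of binary relations $\prec,N$ and unary relations $C,O$ on the cells. It is \emph{final} if $C$ contains every cell. It is \emph{initial} if
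\begin{enumerate}
\item[(I1)] $\prec$ is irreflexive and transitive, $C$ is empty, and $O$ contains every cell; and
\item[(I2)] for all $x,y,z\in X$, we have $x=y$ or $y=z$ or $(x,y)\prec(y,z)$ or $(y,z)\prec(x,y)$.
\end{enumerate}
Given configurations $(\prec,N,C,O)$ and $(\prec',N',C',O')$, say that a cell \emph{falls} if it is in $C\setminus C'$. The two form a \emph{$T$-step} if there are binary relations $P_\delta$ ($\delta\in D$) on the cells, the \emph{witnesses}, such that for all cells $u,v,w$:
\begin{enumerate}
\item[(S1)] $u\prec v$ iff $u\prec' v$;
\item[(S2)] if $u\prec v$ and $v$ is in exactly one of $C$ and $C'$, then $u$ falls;
\item[(S3)] if $u\prec v$ and $v\in C'\setminus C$, then $N'(u,v)$;
\item[(S4)] if $u$ does not fall, then $N(u,v)$ implies $N'(u,v)$, and $O(u)$ implies $O'(u)$;
\item[(S5)] $P_\delta(u,v)$ holds for exactly one $\delta$, which we denote by $\pi(u,v)$;
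\item[(S6)] $O'(u)$ implies $\pi(u,u)=\delta_0$, and $N'(u,v)$ implies both $(\pi(v,w),\pi(u,w))\in H$ and $(\pi(w,v),\pi(w,u))\in V$.
\end{enumerate}
A \emph{run} on $X$ is a sequence of steps from an initial configuration to a final one. Different steps may use different tiling systems.

The next two lemmas each begin with a known fact: colouring the arcs of a complete digraph so that consecutive arcs differ takes logarithmically many colours \cite{HE}. The explicit colouring is that of \cite{CV}.

\begin{lemma}
\label{lem:run}
Let $|X|\leq 2^\ell$ with $\ell\geq 1$. Given a $2\ell$-tiling $\theta$ of $T$, a run of $T$-steps on $X$, with its witnesses, can be computed in time polynomial in $2^\ell$ and the size of $T$.
\end{lemma}
\begin{proof}
Regard the elements of $X$ as bit strings $x_0\cdots x_{\ell-1}$. For $x\neq y$ let $\chi(x,y)=2i+x_i$, where $i$ is the first place at which $x$ and $y$ differ, and let $\chi(x,x)=0$. Put $u\prec v$ iff $\chi(u)<\chi(v)$. If $x\neq y$ and $y\neq z$, then $\chi(x,y)\neq\chi(y,z)$, which gives (I2).

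For $s=0,\ldots,4^\ell-1$, let $\nu_s(u)$ count the ones in the binary expansion of $s$ at positions strictly above $\chi(u)$. Thus $0\leq\nu_s(u)<2\ell$. In configuration $s$, let $C(u)$ say that bit $\chi(u)$ of $s$ is $1$, let $O(u)$ say $\nu_s(u)=0$, and let $N(u,v)$ say $\nu_s(u)=\nu_s(v)+1$. The first configuration is initial and the last is final.

When a bit changes between $s$ and $s+1$, every lower bit changes from $1$ to $0$. This gives (S2) and (S3). It also shows that, if $u$ does not fall, then no bit above $\chi(u)$ changes. In that case $\nu$ is unchanged at $u$ and at every $v\succ u$. Since $N(u,v)$ implies $u\prec v$, we obtain (S4). For (S5) and (S6), take $\pi(u,v)=\theta(\nu_{s+1}(u),\nu_{s+1}(v))$. \qed
\end{proof}

\begin{lemma}
\label{lem:tiling}
If $|X|\geq 2^n$ with $n\geq 1$, then every run on $X$ uses a system that has an $n$-tiling.
\end{lemma}
\begin{proof}
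The order $\prec$ is the same throughout the run. Colour each cell by the size of the largest chain ending at it. For $x\in X$, let $K_x$ be the set of colours of the cells $(x,z)$ with $z\neq x$. If $x\neq y$, then (I2) puts the colour of $(x,y)$ in $K_x\setminus K_y$. So the sets $K_x$ are distinct and at least $n$ colours occur. Hence there is a chain $u_0\succ u_1\succ\cdots\succ u_{n-1}$.

Let $s_0\geq 1$ be the first time at which $u_0\in C$. Suppose that $i<n-1$ and that $u_i$ enters $C$ in the step ending at time $s_i$. By (S2) and (S3), at time $s_i$ we have $u_{i+1}\notin C$ and $N(u_{i+1},u_i)$. Let $s_{i+1}$ be the first later time at which $u_{i+1}\in C$. It exists because the last configuration is final.

In a step between times $s_j$ and $s_{j+1}$, the cell $u_{j+1}$ starts outside $C$, so it does not fall. By (S2), none of $u_0,\ldots,u_j$ falls either. Nor does $u_0$ fall before time $s_0$. By (S4), therefore, $O(u_0)$ and all the $N(u_{i+1},u_i)$ hold at time $s_{n-1}$. Take $\pi$ from the step ending at that time. By (S6), $\theta(i,j)=\pi(u_i,u_j)$ is an $n$-tiling. \qed
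\end{proof}

From now on we regard $\prec,N,C,O$ and the $P_\delta$ as $4$-ary relations on $X$, reading $C(u)$ as $C(u,u)$ and $O(u)$ as $O(u,u)$. Being initial, being final, and being a $T$-step with given witnesses are then each expressed by a sentence $\forall z_1\ldots z_6\,\varphi$ with $\varphi$ quantifier-free. Equality between variables occurs only in (I2), and there only positively. We fix these sentences.

\paragraph{The domain.}
The set $\Sigma$ of \emph{letters} consists of two \emph{truth letters} $\true,\false$ and of all subsets of $[6]$, called \emph{probes}. In particular $\emptyset$ is a probe. For a truth letter $\lambda$, the statement $i\in\lambda$ is false.

A \emph{state} consists of one bit called its \emph{flag} and further bits called its \emph{records}. There are three sorts of state.
\begin{itemize}
\item A state in $\Srel$ has an array $q$ of records $q(\iota)$, for $\iota\in[6]^4$.
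\item A state in $\Slist$ has records $e(i,j)$, for $i,j\in[6]$, and one more record $p$.
\item A state in $\Scon$ has records $e(i,j)$ and $p$, and four arrays $q_\prec,q_N,q_C,q_O$.
\end{itemize}
We admit only those states in which flag $0$ implies that all $e$-records and $q$-records are $0$. The domain $A$ is the disjoint union of the \emph{sorts} $\Sigma,\Srel,\Slist,\Scon$ and one further element $*$.

Take one of the sentences $\forall z_1\ldots z_6\,\varphi$ above, records $e$, and an array $q_R$ for each relation symbol $R$ in $\varphi$. These data \emph{pass} the sentence if either some $e(i,i)$ is $0$, or $\varphi$ is true when $R(z_{\iota_1},\ldots,z_{\iota_4})$ is read as $q_R(\iota)$ and $z_i=z_j$ is read as $e(i,j)$.

\paragraph{The relations.}
Like the relations used for co-NP-hardness in \cite{ZM}, ours are gates that an unsuitable input switches off. A \emph{gate} has \emph{premises} of specified sorts, a \emph{test} on the premises, and possibly an \emph{output} of a specified sort computed from them. Its relation has one position for each premise and one for the output, if there is one. Positions of sort $\Sigma$ are \emph{letter positions}, and the others are \emph{state positions}. A tuple over $A$ belongs to the relation iff
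\begin{enumerate}
\item[(G1)] each state position holds either $*$ or a state of its sort; and
\item[(G2)] if every premise position holds an element of its sort, then the test succeeds and the output position holds the computed value.
\end{enumerate}
In particular, putting a non-letter in a letter position never takes a tuple out of the relation.

In every gate, the output has flag $1$ iff some premise is a probe or a state with flag $1$. This respects the restriction on states. The gates are as follows.
\begin{itemize}
\item $\gate{Write}_b$, for $b\in\{0,1\}$, takes a state in $\Srel$ and letters $\lambda_1,\ldots,\lambda_4$, and outputs a state in $\Srel$. It sets $q(\iota)$ to $b$ for each $\iota$ with $\iota_1\in\lambda_1,\ldots,\iota_4\in\lambda_4$, and copies the other records. It has no test.
\item \gate{List} takes a state in $\Slist$ and three letters, and outputs a state in $\Slist$. It sets $e(i,j)$ to $1$ if one of the letters contains both $i$ and $j$. It sets $p$ to $1$ if the three letters are the same truth letter. It copies the other records and has no test.
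\item \gate{Start} takes a state in $\Slist$ and four states in $\Srel$. It tests that their records pass the sentence for an initial configuration, and outputs the state in $\Scon$ with these records.
\item $\gate{Step}_T$ takes a state in $\Scon$ for the old configuration, four states in $\Srel$ for the new one, and $|D|$ states in $\Srel$ for the witnesses. It tests that their records pass the sentence for a $T$-step. Its output, in $\Scon$, has the old $e$ and $p$ and the four new arrays.
\item \gate{End} takes a state in $\Scon$ and has no output. It tests that the records pass the sentence for a final configuration, and that the flag is $1$ or $p=1$.
\end{itemize}
For a set $\mathcal{T}$ of tiling systems, let $\Gamma_{\mathcal{T}}$ consist of all constants, $\gate{Write}_0$, $\gate{Write}_1$, \gate{List}, \gate{Start}, \gate{End}, and $\gate{Step}_T$ for $T\in\mathcal{T}$.

For Theorem~\ref{thm:main}(ii) we enlarge the domain to $A^+$ by a sort $\Sdec$. Its states have a flag and records $e(i,j)$, under the same restriction as before, and a \emph{choice bit}, which does not count as a record. The language $\Gamma^+_{\mathcal{T}}$ on $A^+$ has all constants, the gates above, and the following gates.
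\begin{itemize}
\item \gate{Guess} takes a state in $\Scon$ and tests that its records pass the sentence for a final configuration. Its output, in $\Sdec$, has the same flag and the same $e$. Here (G2) permits either value of the choice bit.
\item \gate{Link} takes a state in $\Sdec$ and a letter $\lambda$, and has no output. It tests that $e(i,i)=1$ for all $i\in\lambda$. If the flag is $0$ and $\lambda$ is a truth letter, it also tests that the choice bit has truth value $\lambda$.
\item $\gate{Clause}_\gamma$, for each of the eight clauses $\gamma$ on three Boolean variables, takes three states in $\Sdec$ and has no output. It tests that they have the same flag and the same $e$. If that flag is $0$, it also tests that the choice bits satisfy $\gamma$.
\end{itemize}
Let $\mathcal{U}$ be the set of all bounded tiling systems, and put
\[ \mathbb{A}=\Pol(\Gamma_{\mathcal{U}}),\qquad \mathbb{A}^+=\Pol(\Gamma^+_{\mathcal{U}}). \]
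Both are idempotent, since the constants are present. Theorem~\ref{thm:main} is the combination of the next two theorems.

\begin{theorem}
\label{thm:easy}
Every finite reduct of $\Inv(\mathbb{A})$ is collapsible and has its QCSP in NL. Every finite reduct of $\Inv(\mathbb{A}^+)$ is collapsible and has its QCSP in NP.
\end{theorem}
\begin{proof}
Such a reduct $\Delta$ is pp-definable over $\Gamma_{\mathcal{T}}$, respectively $\Gamma^+_{\mathcal{T}}$, for some finite $\mathcal{T}\subseteq\mathcal{U}$. These languages are collapsible by Lemma~\ref{lem:key}, proved in Section~\ref{sec:key}. Their polymorphisms preserve $\Delta$, so $\Delta$ is collapsible. By Lemma~\ref{lem:collapse}, $\QCSP(\Delta)$ reduces in logarithmic space to $\CSP(\Gamma_{\mathcal{T}})$, respectively $\CSP(\Gamma^+_{\mathcal{T}})$. It remains to put $\CSP(\Gamma_{\mathcal{T}})$ in NL.

In an instance, say inductively that a variable $y$ \emph{receives} a value $\kappa\neq *$ in two cases. Either $y=\kappa$ is an atom, or $y$ is the output of a gate atom whose premises receive values of the required sorts, from which the gate computes $\kappa$. Received values hold in every solution. So there is no solution if
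\begin{itemize}
\item some variable receives two values; or
\item some variable $y$ receives a value, and occurs in the atom $y=*$ or at a state position of a different sort; or
\item the premises of some gate atom receive values of the required sorts that fail its test.
\end{itemize}
Otherwise the received values, with $*$ on all other variables, form a solution.

Order the sorts as $\Sigma,\Srel,\Slist,\Scon$. A gate with an output has at most one premise of the sort of that output, and its other premises have earlier sorts. So we can verify that $y$ receives $\kappa$ by guessing a path of atoms and values within one sort, and calling the procedures for earlier sorts along the way. The calls have bounded depth. Hence unsatisfiability is in NL, and NL is closed under complement. \qed
\end{proof}

\begin{theorem}
\label{thm:hard}
Under every computable encoding, $\QCSP(\Inv(\mathbb{A}))$ is co-NP-hard and $\QCSP(\Inv(\mathbb{A}^+))$ is $\Pi_2^{\mathrm{P}}$-hard, by polynomial-time many-one reductions.
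\end{theorem}
\begin{proof}
Fix the encoding. We first find tiling systems whose gates have short codes. By Kleene's recursion theorem there is a machine $G$ which prints, for $j=0,1,\ldots$ in turn, an \emph{item} consisting of a machine $M_j$ and the code of $\gate{Step}_{T_{M_j}}$. Here $M_j$ is the machine that simulates $G$ step by step until item $j+1$ is complete, and then halts. Since $G$ only writes $M_j$ down and never runs it, $G$ completes every item. So every $M_j$ halts, and every $T_{M_j}$ is in $\mathcal{U}$.

Now take an instance of monotone not-all-equal $3$-satisfiability, which is NP-complete \cite{Schaefer}. It is a list of triples covering a non-empty set $X$ of variables. Let $\ell\geq 1$ be least such that $|X|\leq 2^\ell$ and $G$ completes item $0$ within $2\ell$ steps. Then $2^\ell=O(|X|)$. Run $G$ for $2\ell$ steps, let $j$ be the last item completed, and put $T=T_{M_j}$. We now hold $M_j$ and the code of $\gate{Step}_T$, and $M_j$ runs for more than $2\ell$ steps. So in polynomial time we obtain a $2\ell$-tiling of $T$ and, by Lemma~\ref{lem:run}, a run on $X$ with witnesses. The other relations that we need have fixed codes.

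We build a pp-formula $\Psi$ with free variables $X$, using a new existential variable for each output. By a \emph{chain} we mean a sequence of \gate{Write} atoms, or of \gate{List} atoms, in which each output is the first premise of the next atom. The chains here start from a variable fixed to the state whose bits are all $0$. Order $X$ linearly.
\begin{itemize}
\item One \gate{List} chain reads the triples of the instance.
\item For each $4$-ary relation $R$ in the run or among its witnesses, one \gate{Write} chain reads all quadruples of $X^4$ in lexicographic order. It uses $\gate{Write}_1$ on those in $R$ and $\gate{Write}_0$ on the others.
\item The ends of these chains are fed, following the run, into one \gate{Start} atom and a sequence of $\gate{Step}_T$ atoms. An \gate{End} atom is applied to the last output.
\end{itemize}

Let $a\in\Sigma^X$. Then (G2) determines the value of every existential variable. We claim that all the sentences tested are passed. This is immediate if some $e(i,i)$ is $0$. Otherwise, for $i\in[6]$, let $z_i$ be the last $x\in X$ with $i\in a(x)$. In the chain for $R$, the last atom to set $q(\iota)$ is the one reading $(z_{\iota_1},\ldots,z_{\iota_4})$. So $q(\iota)$ ends as the truth value of $R(z_{\iota_1},\ldots,z_{\iota_4})$. Also, $z_i=z_j$ implies $e(i,j)=1$. The sentences are true of the run and use equality only positively, so the claim follows.

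Thus $\Psi(a)$ holds iff the last flag is $1$ or $p=1$. This means that some $a(x)$ is a probe or some triple gets three equal truth letters. If $a\in A^X$ contains non-letters, replace them by $\emptyset$, take a solution, and put the non-letters back. It remains a solution, as the variables of $X$ occur only at letter positions. Hence $\Psi$ fails exactly at the not-all-equal solutions in $\{\true,\false\}^X$. So $\forall X\,\Psi$ is true iff the instance is unsatisfiable.

For $\mathbb{A}^+$ we reduce from the truth of Boolean sentences $\forall X\exists Y\,\psi$, with $\psi$ in $3$-CNF and $X$ non-empty, which is $\Pi_2^{\mathrm{P}}$-complete \cite{Wrathall}. Build $\Psi$ as before from the triples $(x,x,x)$, for $x\in X$, but omit the \gate{End} atom. For each $v\in X\cup Y$, apply \gate{Guess} to the output of the last step, obtaining a variable $y_v$. Add $\gate{Link}(y_x,x)$ for each $x\in X$, and a \gate{Clause} atom on the $y_v$ for each clause of $\psi$.

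For $a\in\Sigma^X$, all conditions not involving choice bits hold. If some $a(x)$ is a probe, the flags of the $y_v$ are $1$ and the choice bits are unconstrained. Non-letters are handled as before. If $a\in\{\true,\false\}^X$, the conditions on the choice bits say exactly that they extend $a$ and satisfy $\psi$. So $\forall X\,\Psi$ is equivalent to $\forall X\exists Y\,\psi$. \qed
\end{proof}

On the triples $(x_i,y_i,y_i)$, for $i\in[k]$, the first formula $\Psi$ defines the relation $\sigma_k$ used in \cite{Martin}, with $\alpha=A\setminus\{\true\}$ and $\beta=A\setminus\{\false\}$. Fixing the $y_i$ to truth letters shows that $A^k\setminus\{a\}$ is invariant for each $a\in\{\true,\false\}^k$. So every generating set of $\mathbb{A}^k$ contains these $2^k$ tuples, and $\mathbb{A}$ has EGP.

We turn to Theorem~\ref{thm:upper}, for which we need the following published results. Here $\mathbb{B}$ is idempotent with finite domain $B$, where $|B|\geq 2$.
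\begin{enumerate}
\item[(R1)] If $\mathbb{B}$ has a weak near-unanimity (WNU) term, then $\CSP(\Inv(\mathbb{B}))$, with tuples listed, is in P \cite{Bulatov}. Otherwise some finite reduct has an NP-hard CSP \cite{BJK,MM}.
\item[(R2)] There is $c$, depending only on $|B|$, with the following property \cite[Theorem 3]{Zhuk}. Let $\Delta$ be a language on $B$ whose QCSP is not Pspace-hard, and let $\exists y_0\forall x_1\exists y_1\ldots\forall x_m\exists y_m\,\Phi$ be a false instance. Then the sentence remains false with $\Phi$ replaced by $(x_1,\ldots,x_m)\in S\rightarrow\Phi$, for some $S\subseteq B^m$ with $|S|\leq|B|^2(m|B|)^c$.
\item[(R3)] If a language on $B$ with arities at most $k$, where $k\geq 2$, has a near-unanimity polymorphism, then it has one of arity $\frac12(2k-2)^{3^{|B|}}+1$ \cite{BB}; see \cite[Theorem 1.1]{BD}.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:upper}(i) and (ii)]
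If some finite reduct has a Pspace-hard QCSP, the hypothesis makes Pspace equal to P, respectively $\Pi_2^{\mathrm{P}}$. We are then done, since $\QCSP(\Inv(\mathbb{B}))$ is in Pspace.

Otherwise (R2) applies to the relations of every instance, always with the same $c$. The restriction of a sentence to $S$ is an instance of $\CSP(\Inv(\mathbb{B}))$ of polynomial size. It has one copy of $y_i$ for each length-$i$ prefix of a tuple in $S$, and it fixes the universal variables by constants. The sentence is true iff this instance is satisfiable for every $S$ within the bound, which proves (ii).

Under the hypothesis of (i), (R1) shows that either $\mathbb{B}$ has a WNU term or $\mathrm{P}=\mathrm{NP}$. In both cases satisfiability can be tested in polynomial time, which proves (i). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}(iii)]
There are only finitely many ternary operations on $B$, so some finite reduct has no ternary polymorphisms other than term operations of $\mathbb{B}$. Its near-unanimity polymorphism yields J\'onsson operations \cite{Mitschke}. These are ternary, and so are terms of $\mathbb{B}$. By \cite{MM}, $\mathbb{B}$ then has a WNU term $w$, of some arity $r$. By Lemma 4.7 there, we may assume $x\circ(x\circ y)=x\circ y$, where $x\circ y=w(x,\ldots,x,y)$.

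Let $R\in\Inv(\mathbb{B})$ be non-empty with at most $s$ tuples, where $s\geq 2$. Let $a\notin R$, and let $I$ be a minimal set of coordinates such that $a|_I\notin R|_I$. We claim that $|I|\leq 2r|B|^2\log_2 s$.

By minimality, for each $i\in I$ the projection $R|_I$ contains a tuple that differs from $a|_I$ only at $i$, with value $b_i$ there. Choose $J\subseteq I$ with $|J|\geq|I|/|B|^2$ on which $(a_i,b_i)$ is a constant pair $(\xi,\eta)$. We may assume $|J|\geq 2r$. For $P\subseteq J$, let $a^P$ be $a|_I$ with the entries in $P$ replaced by $\xi\circ\eta$.

Applying $w$ to $r$ of the chosen tuples shows that $a^P\in R|_I$ whenever $|P|=r$. In particular $\xi\circ\eta\neq\xi$. If $P_1,\ldots,P_r$ are disjoint, then $w(a^{P_1},\ldots,a^{P_r})=a^{P_1\cup\cdots\cup P_r}$. So $a^P\in R|_I$ whenever $|P|=r^j$ with $j\geq 1$. Taking $|J|/(2r)<r^j\leq|J|/2$ gives
\[ s\geq\binom{|J|}{r^j}\geq 2^{r^j}>2^{|J|/(2r)}, \]
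and the claim follows.

Thus every relation in an instance of size $s$ is the conjunction of its projections of arity at most $k=O(\log s)$. These projections form a finite reduct. By (R3) they have a near-unanimity polymorphism of arity $d+1$, where $d=(\log s)^{O(1)}$ is computed from $s$ alone. This operation also preserves the relations of the instance. Any relation it preserves is determined by its projections to at most $d$ coordinates \cite{BP}, so the relations of the instance form a $d$-collapsible language. Lemma~\ref{lem:collapse} and (R1) now decide the instance in time $s^{O(d)}$. \qed
\end{proof}

\section{Collapsibility of the finite reducts}
\label{sec:key}

It remains to show that no pp-formula, however it is wired, can avoid the need for a run. The records behave as monotone decision lists, and part (a) of the proof rests on the known observation that such lists can be compared on inputs of small weight (compare \cite{GLR}).

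\begin{lemma}
\label{lem:key}
If $\mathcal{T}$ is a finite set of bounded tiling systems, then $\Gamma_{\mathcal{T}}$ and $\Gamma^+_{\mathcal{T}}$ are collapsible.
\end{lemma}
\begin{proof}
We treat both languages together. For $\Gamma_{\mathcal{T}}$, ignore everything about $\Sdec$.

Choose $n\geq 1$ such that no system in $\mathcal{T}$ has an $n$-tiling. Let $r$ be the largest arity in the language, let $k$ be the largest number of records in a state, and put $d=\max(2^n,4rk)$. Call $a\in\Sigma^m$ \emph{simple} if all but at most $d$ of its entries are $\emptyset$, or all but at most $d$ are $\true$. The relation generated by the simple tuples is defined by a pp-formula $\Psi(x_1,\ldots,x_m)$. We show that $\Psi$ holds everywhere.

Since $\Psi$ holds on simple tuples, it does not force two free variables to be equal, and we can eliminate equalities by substitution. For the same reason, free variables occur only at letter positions of gates. It therefore suffices to prove $\Psi(a)$ for $a\in\Sigma^m$, since non-letters may be replaced by $\emptyset$ and then put back.

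\smallskip\noindent\emph{Live variables.}
We declare certain variables \emph{live}. Each has a sort and, unless it is free, a \emph{defining atom}. The free variables are live, of sort $\Sigma$. Each $y$ occurring in an atom $y=\kappa$ with $\kappa\neq *$ is live; it is defined by one such atom and has the sort of $\kappa$. A gate atom is \emph{active} if all its premises are live and of the required sorts. While some active atom has an output that is not yet live, we make that output live, with the output sort and with this atom as its definition.

Given $a\in\Sigma^m$, evaluate the defining atoms in order, ignoring their tests. This gives each live $y$ a value $y[a]$, in which any choice bit is left open for now. Put $y[a]=*$ for the other variables. By induction and (G2):
\begin{quote}
($\dagger$) Every solution extending $a$ gives each live variable $y$ the value $y[a]$, apart from choice bits.
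\end{quote}
There is a solution extending $(\emptyset,\ldots,\emptyset)$. Hence a live variable occurs at no state position of another sort, and in no atom $y=*$. Also, no variable occurs in two different constant atoms. So for every $a\in\Sigma^m$ the values $y[a]$ satisfy all inactive gate atoms and, apart from choice bits, all constant atoms.

The remaining requirements are of four kinds:
\begin{enumerate}[(a)]
\item conditions of active atoms that mention only letters and records;
\item equations for flags, from active atoms with an output and from active \gate{Clause} atoms;
\item the condition of an active \gate{End} atom that the flag is $1$ or $p=1$;
\item conditions on choice bits, from constants and from active \gate{Link} and \gate{Clause} atoms.
\end{enumerate}
The requirement that an active atom has the right output, whether or not it is a defining atom, falls under (a) and (b). By ($\dagger$), requirements (a)--(c) hold at every simple tuple. We extend them to all of $\Sigma^m$, and then deal with (d).

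\smallskip\noindent\emph{Kind (a).}
Fix $a$. For a set $K$ of free variables, let $a_K$ agree with $a$ on $K$ and be $\emptyset$ elsewhere. We claim that for each record of a live variable $y$ there is a set of at most four free variables such that, whenever $K$ contains this set, the record is the same in $y[a]$ and $y[a_K]$.

The gates \gate{Start}, \gate{Step} and \gate{Guess} only copy records. Following defining atoms backwards, we therefore trace the record to a chain, possibly empty, that starts at a constant. Say that an atom of the chain \emph{fires} if its letters meet the condition for setting this record. The record ends with the value set by the last atom that fires, or with its starting value if none does. The letters of these atoms are free variables or constants, and replacing letters by $\emptyset$ never makes an atom fire. So we may take the free variables of the last atom that fires at $a$, or the empty set if there is none.

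Given an active atom, let $K$ consist of its free variables together with these sets for all records of its variables. Then $|K|\leq 4rk$, so $a_K$ is simple. The atom sees the same letters and records at $a$ as at $a_K$, so (a) holds at $a$.

\smallskip\noindent\emph{Kind (b).}
As a function of $a$, every flag has the form
\[ \varepsilon\vee\bigvee_{x\in Z}(a(x)\mbox{ is a probe}) \]
for a fixed bit $\varepsilon$ and a fixed set $Z$ of free variables. The same holds for each side of an equation of kind (b). Such a function is determined by its values at $(\true,\ldots,\true)$ and at the tuples with one entry $\emptyset$ and the rest $\true$. These are simple, so (b) holds everywhere. The formula also shows that a flag which is $0$ at some tuple is $0$ throughout $\{\true,\false\}^m$.

\begin{claim}
Let $y$ be the premise of an active \gate{End} atom, or a live variable of sort $\Sdec$. Suppose that $y[a]$ has flag $0$. Then there is a set $X$ of fewer than $2^n$ free variables, on which $a$ takes truth letters, such that for all $b\in\Sigma^m$:
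\begin{itemize}
\item the records $e$, and $p$ if present, of $y[b]$ depend only on $b|_X$; and
\item $e(1,1)=1$ in $y[b]$ only if $1\in b(x)$ for some $x\in X$.
\end{itemize}
\end{claim}

To prove the claim, note that every constant used in evaluating $y$ is a truth letter or a state with flag $0$. In such a state all $e$-records and $q$-records are $0$. Follow the defining atoms back from $y$ through their first premises. If we reach a constant before a \gate{Start} atom, take $X=\emptyset$.

Otherwise we pass through a sequence of \gate{Step} atoms to a \gate{Start} atom, whose first premise ends a \gate{List} chain. Let $X$ be the set of free variables read by that chain. Everything but the bound on $|X|$ is immediate, and we may assume that $X$ is non-empty.

Each premise $w$ of sort $\Srel$ of these \gate{Start} and \gate{Step} atoms ends a \gate{Write} chain of defining atoms. Let $R_w$ be the set of quadruples in $X^4$ that this chain reads, and reads for the last time with $\gate{Write}_1$. Given $z_1,\ldots,z_6\in X$, consider the tuple $b(x)=\{i: z_i=x\}$, which is simple. At $b$, a \gate{Write} atom in one of these chains sets $q(\iota)$ iff it reads exactly $(z_{\iota_1},\ldots,z_{\iota_4})$. So $q(\iota)$ in $w[b]$ is the truth value of $R_w(z_{\iota_1},\ldots,z_{\iota_4})$. Similarly, $e(i,j)=1$ iff $z_i=z_j$, and in particular every $e(i,i)$ is $1$.

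The sentences tested by the \gate{Start} and \gate{Step} atoms are passed at $b$, as is the one tested by the \gate{End} or \gate{Guess} atom that follows them. Since $z_1,\ldots,z_6$ were arbitrary, these sentences are true of the relations $R_w$. So the $R_w$ form a run on $X$, with witnesses, using only systems from $\mathcal{T}$. Lemma~\ref{lem:tiling} gives $|X|<2^n$, and the claim is proved.

In the situation of the claim, let $a'$ agree with $a$ on $X$ and be $\true$ elsewhere. Then $a'$ is simple and lies in $\{\true,\false\}^m$, so $y[a']$ has flag $0$.

\smallskip\noindent\emph{Kind (c).}
Let $y$ be the premise of an active \gate{End} atom, and suppose that $y[a]$ has flag $0$. Since (c) holds at $a'$, we have $p=1$ in $y[a']$. By the claim, $p=1$ in $y[a]$. This completes the proof for $\Gamma_{\mathcal{T}}$.

\smallskip\noindent\emph{Kind (d).}
Join two live variables of sort $\Sdec$ if they occur together in an active \gate{Clause} atom. The choice bits of different components can be chosen independently. By (a) and (b), at every tuple in $\Sigma^m$ the variables of a component $Y$ have a common flag and a common $e$.

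If this flag is $1$ at $a$, only constant atoms restrict the choice bits in $Y$, and we follow them. If it is $0$, take $X$ and $a'$ from the claim, for any $y\in Y$. Suppose that an active \gate{Link} atom joins a variable of $Y$ to a free variable $x$. At the tuple with $\{1\}$ at $x$ and $\emptyset$ elsewhere, its test gives $e(1,1)=1$, so $x\in X$. Hence the conditions on the choice bits in $Y$ are the same at $a$ as at $a'$. We copy these bits from a solution extending the simple tuple $a'$. \qed
\end{proof}

\section{Discussion}

The dichotomy of \cite{Martin} depends on the use of a succinct encoding. Theorem~\ref{thm:main} shows that the gap between a language and its finite reducts does not. In particular, unless $\mathrm{P}=\mathrm{NP}$, the polynomial-time algorithms for finite-language QCSPs cannot always be made uniform over $\Inv(\mathbb{A})$ in the way that Bulatov's algorithm for the CSP is.

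Even an arbitrary computable overhead does not help. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm solves $\QCSP(\Inv(\mathbb{A}))$, with tuples listed, in time $F(k)\,s^{O(1)}$, where $s$ is the input size, $k$ is the largest arity and $F$ is computable. To see this, apply Theorem~\ref{thm:hard} to the encoding that pads the list of each $k$-ary relation with $F(k)$ extra symbols.

The undecidable set $\mathcal{U}$ and the recursion theorem serve only to treat all encodings at once. For the listing of tuples it is enough to use the systems $T_{M_j}$, where $M_j$ is a machine of size polynomial in $j$ that counts to $2^j$. The reduction then needs only relations of arity $(\log\log|X|)^{O(1)}$.

Our domain has more than $2^{5000}$ elements, and we have not tried to make it small. We do not know whether the gap with tuples listed occurs on three elements, or for an algebra with finitely many basic operations. Nor do we know whether the quasi-polynomial bound in Theorem~\ref{thm:upper}(iii) can be made polynomial.

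\end{document}
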